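# Valid Evidence Thresholds for State-Adaptive Conformal Prediction without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-Adaptive Bayesian Conformal Prediction (SA-BCP) weights the $D$ residuals seen at earlier visits to the current state by $D/(D+K)$, and gives the remaining weight to a fallback. We ask how large the evidence threshold $K$ must be for the interval to be valid at a fixed time $t$. Exchangeability does not settle this even for exactly recurring states, because the residuals help determine their own number. We establish three results. (i) For stationary Markov states, an absolute constant $K$ with a fallback at infinity gives finite-sample coverage conditional on the state, at every time and with no mixing assumption. (ii) With $m$ Markov states and an arbitrary fallback, the worst-case coverage error has order $(m/t)\log(t/m)$. (iii) If the state is only sufficient for the next residual, the smallest valid threshold has order $\sqrt t$ and the worst-case error has order $\sqrt{m/t}$. The lower bounds hold even for i.i.d. residuals. We do not determine the best constant in (i).

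## 1 Introduction

Conformal prediction (CP) owes its finite-sample coverage to exchangeability (Vovk et al., 2005). A common substitute in time series is **state recurrence**: calibrate on the residuals that followed earlier occurrences of the present state. Fang and Lee (2026) combine this spatial channel with a temporal one through an evidence threshold $K$. They optimize $K$ for pointwise mean squared error, and argue that long-run coverage is exact when the state recurs and is sufficient for the next residual. This leaves open which $K$ makes today's interval valid.

The answer may seem to be the usual conformal correction, since the residuals at successive visits to a sufficient state are i.i.d. But SA-BCP builds its states from past residuals. Each residual affects when the state next returns, and hence how many matches fit into the observed history. A sample size that depends on the sample can bias coverage at order $D^{-1/2}$, which no constant threshold offsets. We show that sufficiency permits this bias and that the Markov property excludes it.

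**Contributions.**

1. **A first-order coverage expansion** for quantiles of state-matched residuals, with a remainder bound that is uniform over Markov chains and coverage levels (Theorem 1).
2. **A constant valid threshold** for Markov states, and a mixing-free error bound for every temporal channel (Theorem 2).
3. **A sharp separation** between Markov and merely sufficient states (Theorem 3 and Corollary 2).

**Findings.** At a fixed coverage level, the orders are as follows.

| State | Smallest valid threshold | Worst-case error, $m$ states |
|---|---|---|
| Markov | $O(1)$ | $\Theta\big((m/t)\log(t/m)\big)$ |
| Sufficient only | $\Theta(\sqrt t)$ | $\Theta\big(\sqrt{m/t}\big)$ |

Exchangeability fails in the first row too. On one Markov chain, randomized state-matched CP at nominal miscoverage 10% misses 16.9% of the time.

**Paper organization.** Section 2 reviews earlier work and Section 3 defines the rules. Section 4 proves the guarantees, Section 5 constructs the processes that show their sharpness, and Section 6 discusses limitations.

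## 2 Related Work

**CP under temporal dependence.** Oliveira et al. (2024) and Zheng and Proutiere (2024) bound the coverage gap of split CP through mixing coefficients and mixing times. Barber and Pananjady (2026) obtain the loss $\min_\tau\{\tau/(n+1)+2\beta(\tau)\}$ for $n$ stationary $\beta$-mixing calibration points, with a matching lower bound. Zhai et al. (2026) use functional dependence instead. All of these need dependence to decay. We assume a discrete Markov state, and in return need no decay and can condition on that state. Nettasinghe et al. (2023) obtain exact marginal validity on finite alphabets with a different procedure, which permutes excursion blocks.

**State-conditional CP.** Mondrian CP (Vovk et al., 2005) and localized CP (Guan, 2023; Hore and Barber, 2025) are analyzed under exchangeability. For time series, Lee et al. (2025) and Dai et al. (2026) prove asymptotic conditional coverage under weak dependence. Han and Lin (2026) control a state-matched cutoff under an assumed uniform concentration bound, which they verify under mixing. The gate $D/(D+K)$ of Fang and Lee (2026) has the form of Bühlmann's (1967) credibility weight. We know of no earlier result on which thresholds give fixed-time validity.

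**Data-dependent sample sizes.** Scharfstein and Kuchibhotla (2026) protect CP against arbitrary random sample sizes by time-uniform methods. Related biases of sample means arise in budget-constrained simulation (Glynn and Heidelberger, 1990), after streaks (Miller and Sanjurjo, 2018), and in bandits (Shin et al., 2019). Our Lemma 2 combines two classical devices: pre-generated stacks of transitions (Billingsley, 1961) and the ordering of boundary points in sequential binomial sampling (Jennison and Turnbull, 1983). The main new step is the comparison in Theorem 1.

## 3 Methodology

### 3.1 Problem Setup and Notation

Let $(S_t,E_t)_{t\in\mathbb Z}$ be stationary. The state $S_t$ takes countably many values, and the score $E_t\ge0$ is, for example, an absolute residual. For each state $s$ with $p_s=\mathbb P(S_t=s)>0$, the conditional score CDF $F_s$ is assumed continuous. Let $\mathcal F_{t-1}$ be generated by $S_t$ and $(S_i,E_i)_{i<t}$. We compare two assumptions:

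- **(S) Sufficient state:** $E_t\perp\mathcal F_{t-1}\mid S_t$.
- **(M) Markov state:** $(E_t,S_{t+1})\perp\mathcal F_{t-1}\mid S_t$.

Assumption (S) is the sufficiency condition in Corollary 1 of Fang and Lee (2026), and (M) implies it. The two agree when $S_{t+1}$ is a function of $(S_t,E_t)$, as for a window of quantized residuals.

Fix $t\ge1$, and write $\mathbb P_s,\mathbb E_s$ for conditioning on $S_t=s$. Observation starts at time 1. The number of matches, and the number of those with a higher score, are
$$D_t=\#\{1\le i<t:S_i=S_t\},\qquad H_t=\#\{1\le i<t:S_i=S_t,\ E_i\ge E_t\}.$$
For $\alpha\in(0,1)$ put $\sigma^2=\alpha(1-\alpha)$. Let $\psi(x)=(1+\log_+x)/x$, and let $\bar\Phi=1-\Phi$ be the standard normal tail. The letter $c$ and the symbol $\lesssim$ refer to positive absolute constants.

### 3.2 Gated Quantile Construction

A *gated rule with threshold $K$* uses
$$\hat F_t(e)=\frac{\sum_{1\le i<t}\mathbb I(S_i=S_t,\ E_i\le e)+K_tG_t(e)}{D_t+K_t},\qquad \hat q_t=\inf\{e:\hat F_t(e)\ge1-\alpha\}.\tag{1}$$
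The weight $K_t\in(0,K]$ and the CDF $G_t$ on $[0,\infty]$ may be any $\mathcal F_{t-1}$-measurable choices. The rule *misses* if $E_t>\hat q_t$. A miss implies $\hat F_t(E_t-)\ge1-\alpha$, and coverage implies $\hat F_t(E_t-)\le1-\alpha$. Hence
$$\{H_t<\alpha D_t-K\}\subseteq\{\text{miss}\}\subseteq\{H_t\le\alpha D_t+K\}.\tag{2}$$

The *guarded rule* takes $K_t=K$ and $G_t=\delta_\infty$. It is the most conservative gated rule, and it misses exactly when
$$H_t\le\alpha D_t-(1-\alpha)K.\tag{3}$$
At $K=1$ it is ordinary Mondrian CP.

**Relation to SA-BCP.** Taking $G_t$ to be the discounted empirical CDF gives the SA-BCP mixture with exact matching. For finitely many states in $\mathbb R^d$, SA-BCP's shrinking Gaussian kernel eventually gives the non-matching states total weight below 1. That weight can be absorbed into $K_tG_t$, at the cost of replacing $K$ by $K+1$. We omit SA-BCP's cold-start prior. A prior of weight $\lambda_t$ yields a quantile between those of (1) at levels $(\alpha-\lambda_t)/(1-\lambda_t)$ and $\alpha/(1-\lambda_t)$.

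## 4 Theoretical Guarantees

Put $U_i=1-F_{S_i}(E_i)$, so that small $U_i$ means a high score. Under $\mathbb P_s$, list the visits to $s$ backward as $t=\tau_0>\tau_1>\cdots$, including the unobserved ones. Set $V_i=U_{\tau_i}$ and $L_i=\tau_{i-1}-\tau_i$. Then
$$D_t=\max\{n:L_1+\dots+L_n\le t-1\},\qquad H_t=\#\{1\le i\le D_t:V_i<V_0\}\quad\text{a.s.}$$

**Lemma 1 (Backward Renewal Structure).** *Assume (S).*

*(i) Under $\mathbb P_s$, the variables $V_0,V_1,\dots$ are i.i.d. uniform, and $V_0$ is independent of $\mathcal F_{t-1}$. Under (M), the pairs $(V_i,L_i)_{i\ge1}$ are i.i.d.*

*(ii) For integers $j\ge1$, $\mathbb P_s(D_t<j)\le j/(p_st)$. Also $\mathbb E_s[1/(D_t+1)]\le\psi(p_st)$. With at most $m$ states, both bounds hold unconditionally with $t/m$ in place of $p_st$.*

*Proof.* (i) By Poincaré recurrence, $s$ is visited infinitely often in both time directions. A measure-preserving shift induces a first-return map that preserves the conditional measure (Kakutani, 1943). So the $n$ excursions from $s$ preceding $t$ have the same joint law as the $n$ excursions starting at $t$. The event that a given forward visit occurs at time $i$ belongs to $\mathcal F_{i-1}$. Under (S), $U_i$ is uniform and independent of $\mathcal F_{i-1}$. Under (M), the conditional law of the whole excursion starting at $i$ depends only on $S_i=s$. The claims follow.

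(ii) By stationarity, $\mathbb P(S_i=s,\ D_i<j)$ is nonincreasing in $i\ge1$. At most $j$ of these events occur, so the $t$-th has probability at most $j/t$. Divide by $p_s$, or sum over $s$. The expectation bounds follow from $\int_0^1\min\{1,1/(xy)\}\,dy\le\psi(x)$. ∎

Under (M), the sample size is thus set by a budget. Fix an integer $n_0\ge0$ and put
$$N=\max(D_t,n_0),\qquad M=N+1.$$
For $u\in(0,1)$, call index $i\ge1$ a *success* if $V_i\le u$. Let $X_n$ count the successes among the first $n$ indices, and let $W_n=(X_n,n-X_n)$. For a downward-closed set $\Lambda\subset\mathbb N_0^2$, call $(i,j)\in\Lambda$ a *boundary point* if $(i+1,j+1)\notin\Lambda$.

**Lemma 2 (Monotone Boundary).** *Assume (M). The pair $(W,N)$ can be realized with $N=\max\{n:W_n\in\Lambda\}$, where $\Lambda$ is a finite downward-closed set, independent of $W$, that contains every $(i,j)$ with $i+j\le n_0$. The point $W_N=(i',j')$ is a boundary point. For every boundary point $(i,j)$:*

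*(i) $M$ lies between the time of the $(i+1)$-th success and the time of the $(j+1)$-th failure.*

*(ii) If $i'-j'\le i-j$, then $X_{i+j}\le i$. Otherwise $i'\ge i$ and $j'\le j$.*

*Proof.* Independently of the success indicators, draw two independent i.i.d. stacks: $L'_1,L'_2,\dots$ from the law of $L_1$ given success, and $L''_1,L''_2,\dots$ from its law given failure. Give each index the next length from the appropriate stack. By Lemma 1 this reproduces the joint law of indicators and lengths. Take
$$\Lambda=\{(i,j):i+j\le n_0\ \text{ or }\ L'_1+\dots+L'_i+L''_1+\dots+L''_j\le t-1\}.$$
Since $W_{N+1}\notin\Lambda$ and $W_{N+1}\le W_N+(1,1)$, the point $W_N$ is a boundary point.

(i) Before the earlier of the two times, the walk is coordinatewise at most $(i,j)$, so it is inside $\Lambda$. At the later time it is at least $(i+1,j+1)$, so it is outside.

(ii) No boundary point strictly exceeds another in both coordinates. Hence $i'-j'>i-j$ forces $i'\ge i$ and $j'\le j$. Likewise $i'-j'\le i-j$ forces $i'\le i$ and $j'\ge j$. In that case, if $N\ge i+j$ then $X_{i+j}\le i'\le i$. If $N<i+j$, the first $i+j$ trials contain at least $j'\ge j$ failures, and again $X_{i+j}\le i$. ∎

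The next theorem shows that the dependence between the sample and its size affects coverage only at the order of a rounding error. For each $u$, Lemma 2 replaces the random-size experiment by a fixed-size one. That size varies with $u$. The proof transfers the estimate back to $M$, whose law does not, so that it can be integrated over $u$.

**Theorem 1 (First-Order Coverage Expansion).** *There is an absolute constant $c_0>0$ with the following property. Assume (M), let $\alpha\in(0,1)$ and $\kappa\in\mathbb R$, and set*
$$n_0=\big\lceil(|\kappa|+10)^2/\sigma^2\big\rceil,\qquad k(n)=\lfloor\alpha(n+1)-\kappa\rfloor.$$
*If $Q$ is the $k(N)$-th smallest of $V_1,\dots,V_N$, then*
$$\Big|\mathbb E_sQ-\alpha+\kappa\,\mathbb E_s\frac1M\Big|\le c_0\,\mathbb E_s\frac1M.$$

*Proof.* We drop the subscript $s$. We use only that the pairs $(V_i,L_i)$ are i.i.d. with $V_i$ uniform, that $k$ has increments in $\{0,1\}$, and that $|k(n)-\alpha(n+1)+\kappa|\le1$. These properties survive the reflection
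$$(V_i,\ k(n),\ \alpha,\ \kappa)\mapsto(1-V_i,\ n+1-k(n),\ 1-\alpha,\ -\kappa),$$
which sends $Q$ to $1-Q$. So it suffices to bound $\mathbb EQ$ from above. For $n>n_0$ we have $\sigma^2n\ge100$ and
$$|k(n-1)-\alpha n|+9\le\sigma\sqrt n\le\tfrac n{10}\min(\alpha,1-\alpha).\tag{4}$$
In particular $1\le k(N)\le N$.

*Step 1: Comparison functions.* Fix $u\in(0,1)$ and put $\theta=(u-\alpha)/\sigma^2$. For real $z\ge n_0$, let $v_z=\sigma^2z$, so that $|\kappa|\le\sqrt{v_z}$. Define
$$h_z=\bar\Phi\Big(\theta\sqrt{v_z}+\frac\kappa{\sqrt{v_z}}\Big),\qquad \rho_z=\frac1{\sqrt{v_z}\,(1+v_z\theta^2)}.$$
Direct integration gives $\int_0^1\rho_z\,du\le\pi/z$. Also $h_z=\mathbb P(\alpha-\xi>u)$ for $\xi\sim\mathcal N(\kappa/z,\sigma^2/z)$. Since $(\xi-\alpha)_+\le\xi^2/(4\alpha)$ and $\mathbb E\xi^2\le2\sigma^2/z$,
$$\int_0^1h_z\,du\le\mathbb E(\alpha-\xi)_+\le\alpha-\frac\kappa z+\frac1{2z}.$$
The law of $M$ does not depend on $u$. The theorem therefore follows by averaging over $\Lambda$ and integrating over $u$, once we prove
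$$\mathbb P(Q>u\mid\Lambda)\le\mathbb E[h_M+c\rho_M\mid\Lambda].\tag{5}$$
Here $\{Q>u\}=\{X_N<k(N)\}$. From now on we condition on $\Lambda$.

*Step 2: A fixed sample size.* The points $(k(\nu),\nu-k(\nu))$, $\nu\ge n_0$, form an increasing lattice path that starts in $\Lambda$. Write its last point in $\Lambda$ as $(a,n-1-a)$, so $a=k(n-1)$ and $n>n_0$. This is a boundary point.

Suppose $W_N=(i',j')$ has $i'\ge a$ and $j'\le n-1-a$. Then $N\le n-1+(i'-a)$, so $k(N)\le i'$ and $Q\le u$. Lemma 2(ii) therefore gives
$$\mathbb P(Q>u)\le g:=\mathbb P(\mathrm{Bin}(n-1,u)\le a).$$

By Lemma 2(i), $M$ lies between the time $T'$ of the $(a+1)$-th success and the time $T''$ of the $(n-a)$-th failure. Put $R=\alpha/u+(1-\alpha)/(1-u)\ge1$. By (4), $\mathbb EM\le\mathbb ET'+\mathbb ET''\le1.1nR$, so $M\le2.2nR$ with probability at least $1/2$. The function $\rho_z$ decreases in $z$, and $\rho_{bz}\ge b^{-3/2}\rho_z$ for $b\ge1$. Hence
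$$R^{-3/2}\rho_n\lesssim\mathbb E\rho_M.\tag{6}$$
Write $v=v_n$ below.

*Step 3: The range $|\theta|>1/2$.* Here $(v_z\theta^2)^{-3/2}\le4\rho_z$. If $\theta<-1/2$, then
$$1-h_z\le\Phi(1-|\theta|\sqrt{v_z})\lesssim(v_z\theta^2)^{-3/2}.$$
So $1\le h_z+c\rho_z$ for all $z\ge n_0$, and (5) holds.

If $\theta>1/2$, write $g=\mathbb P(B>u)$ with $B\sim\mathrm{Beta}(a+1,n-1-a)$. By (4), $|\mathbb EB-\alpha|\le\sigma/\sqrt n$ and $\operatorname{Var}B\lesssim\sigma^2/n$. Any variable with a log-concave density satisfies $\mathbb E|B-\mathbb EB|^6\lesssim(\operatorname{Var}B)^3$ (Borell, 1974). Markov's inequality then gives $g\lesssim(v\theta^2)^{-3}$. Next, by (4),
$$\mathbb E(1-B)^{-3}=\prod_{i=1}^3\frac{n-i}{n-1-a-i}\lesssim(1-\alpha)^{-3}.$$
Since $R\le2(1-\alpha)/(1-u)$, Markov's inequality also gives $g\lesssim R^{-3}$. The geometric mean of the two bounds is $\lesssim\rho_nR^{-3/2}$, and (6) yields (5).

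*Step 4: The range $|\theta|\le1/2$.* Both $u/\alpha=1+(1-\alpha)\theta$ and $(1-u)/(1-\alpha)=1-\alpha\theta$ lie in $[1/2,3/2]$, so $R\le4$. Put $x=\theta\sqrt v$. By (6), it is enough to show
$$|g-h_n|+\mathbb E|h_M-h_n|\lesssim\rho_n=\frac1{\sqrt v\,(1+x^2)}.\tag{7}$$

For the first term, let $\varsigma^2=(n-1)u(1-u)$ and $\zeta=((n-1)u-a)/\varsigma$. The nonuniform Berry–Esseen inequality (Nagaev, 1965), applied to the binomial law, states that
$$|g-\bar\Phi(\zeta)|\lesssim\varsigma^{-1}(1+|\zeta|)^{-3}.$$
With $y=x+\kappa/\sqrt v$, we have $h_n=\bar\Phi(y)$ and $\zeta=\gamma\,(y+\varepsilon/\sqrt v)$, where
$$|\varepsilon|\le2,\qquad \gamma=\sqrt v/\varsigma\in[1/2,2],\qquad |\gamma-1|\lesssim|\theta|+1/n\le(1+|x|)/\sqrt v.$$
Thus $|\zeta-y|\lesssim(1+|x|)^2/\sqrt v$, and every point between $y$ and $\zeta$ has modulus at least $|x|/2-1$. The Berry–Esseen error is therefore $\lesssim\rho_n$. By the mean value theorem, so is $|\bar\Phi(\zeta)-\bar\Phi(y)|$.

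For the second term, differentiation gives $z|\partial_zh_z|\lesssim(1+v_z\theta^2)^{-2}$ for $z\ge n_0$. On $\{M\ge n/4\}$ this implies
$$|h_M-h_n|\lesssim(1+x^2)^{-2}\,|M-n|/n.$$
We have $\mathbb ET'=(a+1)/u$ and $\operatorname{Var}T'\le(a+1)/u^2$. By (4), $|\mathbb ET'-n|\lesssim n(1+|x|)/\sqrt v$ and $\operatorname{Var}T'\lesssim n^2/v$. The same bounds hold for $T''$. Consequently
$$\mathbb E|M-n|\le\mathbb E|T'-n|+\mathbb E|T''-n|\lesssim n(1+|x|)/\sqrt v,$$
and the event $\{M\ge n/4\}$ contributes $\lesssim\rho_n$.

Finally, $T'<n/4$ requires at least $0.9\alpha n$ successes from a binomial count with mean at most $0.375\alpha n$. The analogous statement holds for $T''$ and failures. Chernoff's bound gives $\mathbb P(M<n/4)\le2e^{-cv}\lesssim v^{-3/2}\lesssim\rho_n$. This proves (7). ∎

**Theorem 2 (Constant Evidence Threshold).** *Assume (M). The following hold for every time $t$ and state $s$.*

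*(i) If $\alpha\le1/2$ and $K\ge K_0:=4(c_0+10)^2$, the guarded rule satisfies*
$$\mathbb P(E_t\le\hat q_t\mid S_t=s)\ge1-\alpha.$$

*(ii) For every $\alpha\in(0,1)$ and $K>0$, every gated rule satisfies*
$$|\mathbb P_s(\mathrm{miss})-\alpha|\le(K+1+c_0)\,\psi(p_st)+\frac{\lceil(K+11)^2/\sigma^2\rceil}{p_st}.$$
*With at most $m$ states, the same bound holds for $|\mathbb P(\mathrm{miss})-\alpha|$ with $t/m$ in place of $p_st$.*

*Proof.* In the notation of Theorem 1, $\mathbb P_s(V_0<Q)=\mathbb E_sQ$. On $\{D_t\ge n_0\}$, the event $\{V_0<Q\}$ coincides with $\{H_t<k(D_t)\}$.

(i) Take $\kappa=c_0$, so that $\mathbb E_sQ\le\alpha$. By (3), a miss forces $\sigma^2D_t\ge(1-\alpha)^2K\ge(c_0+10)^2$, hence $D_t\ge n_0$. It also forces
$$H_t+1\le\alpha D_t-K/2+1\le\alpha(D_t+1)-c_0,$$
hence $H_t<k(D_t)$. So every miss lies in $\{V_0<Q\}$.

(ii) Take $\kappa=\pm(K+1)$. Both signs give the same $n_0$. By (2), on $\{D_t\ge n_0\}$ the miss event lies between the two corresponding events $\{V_0<Q\}$. Theorem 1 bounds the error by
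$$(K+1+c_0)\,\mathbb E_s\frac1{D_t+1}+\mathbb P_s(D_t<n_0).$$
Apply Lemma 1(ii), first averaging over $s$ for the unconditional claim. ∎

Lemma 2 also gives bounds with explicit constants. The first carries the i.i.d. tolerance guarantee (Wilks, 1941; Vovk, 2012) over to Markov states.

**Corollary 1 (Explicit bounds).** *Assume (M).*

*(i) Let $\epsilon,\delta\in(0,1)$, and let $k(n)$ be the largest integer $k$ with $\mathbb P(\mathrm{Bin}(n,\epsilon)<k)\le\delta$. If $\hat q_t$ is the $k(D_t)$-th largest matched score (infinite when $k(D_t)=0$), then $\mathbb P_s(F_s(\hat q_t)\ge1-\epsilon)\ge1-\delta$.*

*(ii) The guarded rule with $K=1$ satisfies $\mathbb P_s(\mathrm{miss})\le(\pi^2/6)\,\alpha$.*

*Proof.* Both rules use a rank $k(n)$ with increments in $\{0,1\}$; in (ii) it is $\lfloor\alpha(n+1)\rfloor$. Take $n_0=0$ and $Q=1-F_s(\hat q_t)$. Among the boundary points with $i<k(i+j)$, choose one that maximizes $i-j$. If $Q>u$, then $W_N$ is such a point, and Lemma 2(ii) gives $X_{i+j}<k(i+j)$. Since $\Lambda$ is independent of the walk,
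$$\mathbb P_s(Q>u)\le\max_{n<t}g_n(u),\qquad g_n(u)=\mathbb P(\mathrm{Bin}(n,u)<k(n)).$$
Taking $u=\epsilon$ proves (i).

For (ii) we use an argument of Barlow and Marshall (1964). Each nonzero $g_n$ is the log-concave survival function of a Beta law with mean at most $\alpha$. If $g_n(u)\ge y\in(0,1)$, then $g_n(e)\ge y^{e/u}$ on $[0,u]$. Integrating gives $u\le\alpha\log(1/y)/(1-y)$. Hence
$$\mathbb E_sQ\le\alpha\int_0^1\frac{\log(1/y)}{1-y}\,dy=\frac{\pi^2}6\alpha.\qquad∎$$

Under (S) alone, the matched values are still i.i.d., but their number need not be set by a monotone boundary. The guarantees weaken accordingly.

**Theorem 3 (Sufficient States).** *Assume (S).*

*(i) There is an absolute constant $c_1$ such that the guarded rule has $\mathbb P_s(\mathrm{miss})\le\alpha$ whenever $(1-\alpha)K\ge c_1\sqrt t$.*

*(ii) With at most $m\le t$ states, every gated rule satisfies*
$$|\mathbb P(\mathrm{miss})-\alpha|\lesssim\sqrt{m/t}+(K+1)\,\psi(t/m).$$

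*Proof.* Let $\Delta_n$ be the Kolmogorov distance between the empirical law of $V_1,\dots,V_n$ and the uniform law, and let $\Delta_j^*=\sup_{n\ge j}\Delta_n$. The sequence $\Delta_n$ is a reverse submartingale with $\mathbb P(\Delta_n>x)\lesssim e^{-2nx^2}$ (Dvoretzky et al., 1956). Doob's inequality gives $\mathbb E(\Delta_j^*)^4\lesssim j^{-2}$, under each $\mathbb P_s$ and hence under $\mathbb P$. Below, $j$ runs over $1,2,4,\dots$.

(i) Put $K'=(1-\alpha)K$. If $K'>\alpha t$, then (3) never holds. Otherwise a miss implies
$$V_0\le\alpha-\frac{K'}{2t}+Z,\qquad Z=\max_{1\le n<t}\Big(\Delta_n-\frac{K'}{2n}\Big)_+.$$
Using $(x-b)_+\le x^4/b^3$,
$$\mathbb E_sZ\le\sum_{j<t}\mathbb E_s\Big(\Delta_j^*-\frac{K'}{4j}\Big)_+\lesssim\sum_{j<t}\frac j{K'^3}\lesssim\frac t{K'^3}.$$
For large $c_1$ this is at most $K'/(2t)$. Since $V_0$ is independent of $Z$, the claim follows.

(ii) By (2), when $D_t\ge1$ the miss probability given $\mathcal F_{t-1}$ is within $\Delta_{D_t}+K/D_t$ of $\alpha$. Lemma 1(ii) handles the term $K/D_t$ and the event $D_t=0$. Together with Hölder's inequality, it also gives
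$$\mathbb E[\Delta_{D_t};\,D_t\ge1]\le\sum_j\mathbb E[\Delta_j^*;\,D_t<2j]\lesssim\sum_jj^{-1/2}\min(1,mj/t)^{3/4}\lesssim\sqrt{m/t}.\qquad∎$$

## 5 Stress Scenarios

We analyze three processes in place of simulations. In each, the $U_i$ are i.i.d. uniform and $E_i=1-U_i$, so pooled CP would be valid. Only the state changes.

### 5.1 Scenario A: Leaving a State after a Large Residual

**Proposition 1 (Failure of Exchangeability).** *Let $1/\alpha\le t$ be an integer and let $p\in(0,1)$. There is a process satisfying (M) for which the randomized p-value $P_t=(H_t+\eta)/(D_t+1)$, with $\eta$ an independent uniform, satisfies*
$$\mathbb P(P_t\le\alpha)=\alpha\big(2-p-(1-p)^{1/\alpha}\big).$$

*Proof.* Let $S_{i+1}=S_i+\mathbb I(U_i\le p)$ modulo $t$, with the uniform stationary law. No state can be re-entered within the observed history. So $\mathbb P(D_t\ge j)=(1-p)^j$ for $j<t$, and given $D_t$ the matched values are i.i.d. uniform on $(p,1)$.

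Given $U_t>p$, the p-value is uniform. Given $U_t\le p$, we have $H_t=0$, and the rejection probability is
$$\mathbb E\min\{1,\alpha(D_t+1)\}=\alpha\sum_{0\le j<1/\alpha}(1-p)^j.$$
Weight the two cases by $1-p$ and $p$. ∎

Exchangeability would give exactly $\alpha$. Here $\alpha=0.1$ and $p=0.2$ give $0.169$, and the ratio to $\alpha$ tends to 2 when $p=\sqrt\alpha\to0$.

### 5.2 Scenario B: Slow Switching

**Proposition 2 (The Logarithm Is Necessary).** *Let $K\ge1$, $m\ge2$ and $t\ge2m$. Some $m$-state process satisfying (M), and some gated rule, have*
$$|\mathbb P(\mathrm{miss})-\alpha|\ge\frac{3m}{64t}\log\frac tm.$$

*Proof.* Let the state advance around a cycle of length $m$ with probability $p=m/(4t)$ per step, independently of the scores. Then $D_t=j$ whenever the last $j$ transitions are holds, the one before is a move, and fewer than $m-1$ of the remaining transitions are moves. By Markov's inequality, the last condition has probability at least $1/2$. So $\mathbb P(D_t=j)\ge3p/8$ for $0\le j\le t/m$, and
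$$\mathbb E\frac1{D_t+1}\ge\frac{3m}{32t}\log\frac tm.$$

Given the states, $H_t$ is uniform on $\{0,\dots,D_t\}$. Take $K_t=K$. The value $H_t=\min\{D_t,\lfloor\alpha(D_t+K)\rfloor\}$ is a miss for $G_t=\delta_0$ but not for $G_t=\delta_\infty$. The two nested miss events therefore differ in probability by at least $\mathbb E[1/(D_t+1)]$. One of the two probabilities is at least half that far from $\alpha$. ∎

### 5.3 Scenario C: Hidden Memory

**Proposition 3 (Root-$t$ Undercoverage).** *For each $\alpha$ there is $c_\alpha>0$ such that the following holds whenever $m\ge2$ and $t/m$ is large enough in terms of $\alpha$. Some process with at most $m$ states satisfies (S) and, for every $K$ and every gated rule,*
$$\mathbb P(\mathrm{miss})\ge\alpha+c_\alpha\sqrt{m/t}-c\,(K+1)\,m/t.$$

*Proof.* *Construction.* First take two states and a history of length $w=t-1$. Put $\ell=\lfloor w/4\rfloor$. Divide time into cycles of length $w+2\ell$, with a uniformly random phase.

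- At positions $1,\dots,w$, the state is 1 at odd positions and 0 at even ones.
- Call the $\ell$ odd positions in $[1,2\ell]$ *triggers*. Let $Y$ count the triggers with $U_i\le\alpha$, and let $A=\{Y\le\alpha\ell\}$.
- Throughout the *final block* $w+1,\dots,w+2\ell$, the state is 1 on $A$ and 0 on $A^c$.

This process is stationary and satisfies (S).

*Matched sets.* Condition on the position of $t$ in its cycle. The times $1,\dots,t$ meet exactly one final block; let $A$ and the triggers refer to that block. The matched times form a deterministic set $J_1$ on $A$ and a deterministic set $J_0$ on $A^c$. The history contains at least $w/2$ alternating positions, in at most two runs, so both sets have size between $w/4-1$ and $w$.

If $t$ is at a position at most $w$, the triggers precede time 1, and neither set contains one. If $t$ is at position $w+i$, the history consists of positions $i,\dots,w+i-1$. Then $J_0$ contains no trigger, while $J_1$ contains at least $\ell/2$ of them when $i\le\ell$.

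*Bias.* For a deterministic set $J$, let $Q_J$ be the $\lfloor\alpha|J|\rfloor$-th smallest of $(U_i)_{i\in J}$. The rank of $U_t$ relative to $J$ is uniform, so (2) gives
$$\mathbb P(\mathrm{miss})\ge\mathbb E[Q_{J_1};A]+\mathbb E[Q_{J_0};A^c]-c(K+1)/w.$$
Bahadur's (1966) representation states that
$$Q_J-\alpha=\frac1{|J|}\sum_{i\in J}\big(\alpha-\mathbb I(U_i\le\alpha)\big)+o_P(|J|^{-1/2}).$$
The remainder is also $o(|J|^{-1/2})$ in $L^1$, because the other two terms have second moments $O(1/|J|)$. Non-trigger summands are independent of $A$, and the triggers are symmetric. So if $J_1$ contains $j'$ triggers,
$$\mathbb E[Q_{J_1};A]+\mathbb E[Q_{J_0};A^c]=\alpha+\frac{j'}{\ell\,|J_1|}\,\mathbb E(\alpha\ell-Y)_++o(w^{-1/2}),$$
uniformly over positions. Now $\mathbb E(\alpha\ell-Y)_+\sim\sigma\sqrt{\ell/(2\pi)}$, and $j'\ge\ell/2$ at $\ell$ or more of the $w+2\ell$ positions. Averaging over positions gives, for large $w$,
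$$\mathbb P(\mathrm{miss})\ge\alpha+c_\alpha w^{-1/2}-c(K+1)/w.$$

*More states.* Interleave $r=\lfloor m/2\rfloor$ independent copies with disjoint labels, in round-robin order with a uniformly random phase. The copy active at time $t$ has a history of length $w=\lfloor(t-1)/r\rfloor\asymp t/m$. The argument above used the rule only through (2), so it applies to that copy. ∎

**Corollary 2 (Sharp orders).** *Fix $\alpha\le1/2$.*

*(i) The infimum of the thresholds for which the guarded rule is valid at time $t$ is at most $K_0$ over all processes satisfying (M), and is $\Theta(\sqrt t)$ over all processes satisfying (S). This holds for both marginal and state-conditional validity.*

*(ii) Fix $K\ge1$, and let $m\ge2$ with $t/m$ large. The supremum of $|\mathbb P(\mathrm{miss})-\alpha|$ over gated rules and processes with at most $m$ states is $\Theta((m/t)\log(t/m))$ under (M) and $\Theta(\sqrt{m/t})$ under (S).*

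*The implied constants depend only on $\alpha$ and, in (ii), on $K$.*

*Proof.* Theorems 2 and 3 give the upper bounds. Proposition 3 with $m=2$ gives the lower bound in (i). Propositions 2 and 3 give those in (ii). ∎

## 6 Discussion and Conclusion

**When a constant threshold suffices.** A constant is enough if the state determines the joint law of the next residual and the next state. Determining the residual's law alone is not enough. In Scenario C the state carries no information about the next residual, yet it is selected using earlier residuals that are still in the calibration set.

**Limitations.** **(L1)** We have not computed $K_0$, and we do not know whether $K=1$ is always valid under (M). Corollary 1 bounds its miscoverage by $1.645\alpha$. **(L2)** The Markov assumption concerns the state that is actually matched. The two-state process of Scenario C comes from merging states of a finite Markov chain, all with the same score law. Binning a Markov state can therefore lose the guarantee even when it adds no smoothing bias. **(L3)** State-conditional validity needs stationarity. If a chain starts at $s$ and leaves forever at its first above-median residual, then on $\{S_t=s\}$ every matched score is below the median.

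**Extensions and recommendations.** States updated from the previous state and the new residual are preferable, since for them sufficiency implies (M). For such states, a prior weight $\lambda_t=O(1/t)$ preserves the rate of Theorem 2(ii). The weight $(1+t)^{-1/2}$ used in SA-BCP can dominate that rate.

**Conclusion.** For stationary Markov states, a constant number of pseudo-observations at infinity makes state-matched intervals valid at every time, however slowly the chain mixes. Under sufficiency alone, the number needed grows like $\sqrt t$.
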